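# Sequential Sampling Cuts the Asymptotic Price of Superefficiency to One Quarter in the Normal Location Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of the mean of $N(\theta,1)$ that uses $n$ observations and has mean squared error at most $\epsilon/n$ at zero must have maximum risk at least about $2\log(1/\epsilon)/n$ as $\epsilon\to0$. Hodges type estimates attain this value. We show that if only the expected sample size is bounded by $n$, at every $\theta$, then the least possible value of $n$ times the maximum risk is $\frac12\log\frac1\epsilon+\frac12\log\log\frac1\epsilon+O(1)$, provided $1\le\log(1/\epsilon)=O(n)$. In the same range, as $\epsilon\to0$, two stages suffice for the leading term, and a sample size drawn independently of the data gains exactly a factor of two. We also find the leading terms for fixed and sequential sampling when the variance is unknown.

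## 1 Introduction

Hodges' estimate of a normal mean,
$$T_n=\bar X_n\,I\{|\bar X_n|>n^{-1/4}\},\tag{1}$$
is the standard example of a gain at one point paid for by a loss nearby. For unit variance, $n$ times its risk is of order $n^{1/4}e^{-\sqrt n/2}$ at zero and is asymptotic to $\sqrt n$ at the peak. DasGupta and Johnstone (2014) studied this exchange in detail. They asked which threshold minimizes the peak subject to
$$nR(0)\le\epsilon,\tag{2}$$
and they left open the version in which the variance is unknown. Throughout, we write $L=\log(1/\epsilon)$.

With known variance and exactly $n$ observations, the leading term is known. The best threshold gives a normalized peak asymptotic to $2L$, and no estimate does better (Bickel 1983). One might expect the same of procedures that take $n$ observations on average, since $\bar X_n$ remains minimax among them (Wolfowitz 1950; Hodges and Lehmann 1951). Under (2), this expectation is wrong.

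Here is the reason, informally. At a mean $\theta$, about $2L/\theta^2$ observations are needed before (2) allows an estimate to leave zero. When this number exceeds $n$, a fixed sample is wasted. A sequential procedure can instead collect the whole amount with probability $p=n\theta^2/(2L)$, and otherwise stop early and report zero. Its normalized risk is then
$$n\theta^2(1-p)=2L\,p(1-p)\le L/2 .$$
*We show that one procedure can do this at all $\theta$ simultaneously, and that no procedure does asymptotically better.*

We use two models for the iid observations $X_1,X_2,\ldots$.

- In **Model I** they are $N(\theta,1)$, and we put $\sigma=1$.
- In **Model II** they are $N(\theta,\sigma^2)$ with $\sigma$ unknown.

A *procedure* $(N,\delta)$ consists of a stopping time $N\ge1$ and an estimate $\delta$ based on $X_1,\ldots,X_N$. Both may use auxiliary randomization. The risk is $E(\delta-\theta)^2/\sigma^2$. We write it as $R(\tau)$, where $\tau=\theta/\sigma$; every bound below is uniform in the suppressed $\sigma$.

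A procedure is *feasible* if $EN\le n$ at every parameter value and (2) holds for every $\sigma$ in the model. Put
$$V^{\rm seq}=\inf_{\text{feasible}}\ \sup_{\theta,\sigma}\ nR .$$
Define $V^{\rm fix}$ in the same way with $N\equiv n$, and $V^{\rm ind}$ with $N$ determined by the randomization alone. Our results are as follows.

a) We give a constrained risk inequality for arbitrary stopping rules and any two distributions with finite Kullback–Leibler divergence (Theorem 2.1).

b) In Model I, there is an absolute constant $C$ such that, for all $n\ge1$ and $L\ge1$,
$$-\log 9\ \le\ V^{\rm seq}-\tfrac12(L+\log L)\ \le\ C(1+L/n)\tag{3}$$
(Corollary 2.1, Theorem 2.4). This is our main result.

c) The constant $\frac12$ does not depend on having a common bound on the expected sample size. In Model I, if expected sample sizes are finite and $E_0N\cdot R(0)\le\epsilon\le1/256$, then $\sup_\theta E_\theta N\cdot R(\theta)\ge L/2-\log18$ (Corollary 2.2).

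d) In both models, if $L\to\infty$ and $L=O(n)$, a two-stage Hodges estimate has the smallest feasible risk at all parameter values simultaneously, up to $o(L/n)$ (Theorem 2.2).

e) Suppose $L\to\infty$, with $L=O(n)$ in Model I or $L=o(n)$ in Model II. Then
$$V^{\rm fix}\sim2L,\qquad V^{\rm ind}\sim L,\qquad V^{\rm seq}\sim L/2.$$
To attain the middle value, $N/n$ must be asymptotically uniform on $(0,2)$ (Theorem 2.3, Corollary 2.3).

f) In Model II, if $L/n\to\beta\in(0,\infty)$, then
$$\frac{V^{\rm fix}}n\to e^{2\beta}-1,\qquad \frac{V^{\rm seq}}n\to\max_{x\ge0}\ x\Big(1-\frac{\log(1+x)}{2\beta}\Big)$$
(Corollary 2.3). Together with e), this answers the unknown variance question of DasGupta and Johnstone to first order when $L\to\infty$ and $L=O(n)$.

The closest lower bounds are those of Bickel (1983), Brown and Low (1996), and Duchi and Ruan (2018). The last two use the chi-square divergence, which a bound on $EN$ does not control. Second order results for the related fixed sample problem of a sparse mean are in Johnstone (1994) and Guo, Weng and Maleki (2022). Two-stage estimates that favor a chosen point go back at least to Katti (1962); see also Natarajan and Strawderman (1985).

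The device of abandoning some runs in order to lengthen the others is used in variable length coding by Polyanskiy, Poor and Verdú (2011). Li and Tan (2020) obtain bounded remainders for testing two simple hypotheses under a bound on expected sample size. In our problem, the probability of abandoning a run has to follow the unknown $\theta$ along a whole curve.

A factor of four is also familiar from sequential tests with two equal, small error probabilities (see Doerks, Ekström and Wang 2026). That factor compares the Kullback–Leibler and Chernoff exponents. Ours has a different source, because the fixed sample value $2L$ already reflects the Kullback–Leibler exponent.

We do not identify the bounded term in (3), and our upper bounds in Model II are of first order only.

## 2 Risk of Superefficient Estimates Under General Sampling Rules

We begin with an inequality that yields all of the sequential lower bounds. The later subsections construct procedures that attain them. As usual, $Z$ is a standard normal variable with density $\phi$ and CDF $\Phi$.

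### 2.1 Global Lower Bounds

For $\theta\ne0$, let $g_\theta(x)=\big(1-(1-x/\theta)^2\big)_+$.

**Theorem 2.1** *Let the observations be iid from $P_0$ or from $P_1$, where $K=\int\log(dP_1/dP_0)\,dP_1<\infty$. Let $(N,\delta)$ have finite expected sample size under both. Suppose that $E_0\delta^2\le r$, where $0<r\le\theta^2$. Then*
$$\Big(1-\frac{E_1(\delta-\theta)^2}{\theta^2}\Big)\log\frac{\theta^2}r\ \le\ E_1[g_\theta(\delta)]\,\log\frac{\theta^2}r\ \le\ K\,E_1N+\log9.\tag{4}$$

*Proof* The first inequality follows from the definition of $g_\theta$. For the second, put $B=|\theta|/\sqrt r\ge1$ and $g=g_\theta(\delta)$. We have $0\le g\le\min(1,2|\delta/\theta|)$. By convexity,
$$B^g\le1+gB\le1+2|\delta|/\sqrt r .$$
Minkowski's inequality now gives $E_0B^{2g}\le9$.

Let $\Lambda_N=\sum_{i\le N}\log(dP_1/dP_0)(X_i)$. Wald's identity gives $E_1\Lambda_N=K\,E_1N$. By Jensen's inequality and a change of measure,
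$$E_1[2g\log B-\Lambda_N]\le\log E_1[B^{2g}e^{-\Lambda_N}]\le\log E_0B^{2g}\le\log9 .\qquad\square$$

The last step is the argument of Wald (1947) for the expected length of a test, applied to $B^{2g}$ in place of an indicator.

**Corollary 2.1** *In Model I, for all $n\ge1$ and $L\ge1$, we have $V^{\rm seq}\ge\frac12(L+\log L)-\log9$.*

*Proof* Let $H=L+\log L$. Apply (4) with $n\theta^2=H$, $K=\theta^2/2$ and $r=\epsilon/n$. Since $\log(\theta^2/r)=L+\log H\ge H$, we get
$$1-\frac{nR(\theta)}H\le\frac{H/2+\log9}H.\qquad\square$$

**Remark** Take $\theta=k/\sqrt n$ in (4), with $k$ fixed, and let $L\to\infty$. Every feasible sequence in Model I then has $\liminf nR(k/\sqrt n)\ge k^2$. By Fatou's lemma, its normalized Bayes risk under a prior density $\sqrt n\,h(\sqrt n\,\theta)$ has lower limit at least $\int k^2h(k)\,dk$. *Thus sequential sampling cannot postpone the reversal at one standard deviation found by DasGupta and Johnstone, nor enlarge their boundary of unit prior variance.* The improvement occurs farther out.

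The next result charges each $\theta$ only for its own expected sample size.

**Corollary 2.2** *In Model I, suppose that $E_\theta N<\infty$ for all $\theta$ and that $E_0N\cdot R(0)\le\epsilon\le1/256$. Then*
$$\sup_\theta\ E_\theta N\cdot R(\theta)\ge L/2-\log18 .$$

*Proof* We may assume that the supremum is finite, so that $R$ is bounded. Put $r=\epsilon/E_0N$, $\theta_0=(4E_0N)^{-1/2}$ and $f(\theta)=E_\theta g_\theta(\delta)$.

The stopped likelihood ratio is continuous in $\theta$. By Scheffé's lemma and bounded convergence, $f$ is continuous on $(0,\infty)$. Also $f(\theta)\ge1-R(\theta)/\theta^2\to1$ as $\theta\to\infty$.

By Pinsker's inequality and Wald's identity, the stopped laws at $0$ and $\theta_0$ are within $(\theta_0^2E_0N/4)^{1/2}=1/4$ in total variation. Hence
$$f(\theta_0)\le\tfrac14+2\sqrt r/\theta_0=\tfrac14+4\sqrt\epsilon\le\tfrac12 .$$
So $f(\theta)=\frac12$ for some $\theta\ge\theta_0$. At this point $R(\theta)\ge\theta^2/2$, and (4) gives
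$$\frac{\theta^2}2E_\theta N\ge\frac12\log\frac1{4\epsilon}-\log9=\frac L2-\log18.\qquad\square$$

### 2.2 Behavior at the Scale of the Threshold

In Sects. 2.2 and 2.3 we treat both models and assume that
$$L=L_n\to\infty,\qquad L=O(n).\tag{5}$$
We compare $P_1=N(\theta,\sigma^2)$ with $P_0=N(0,1)$ in Model I, and with $P_0=N(0,\sigma^2+\theta^2)$ in Model II. The divergence is
$$K(\tau)=\tfrac12\tau^2\quad\text{(Model I)},\qquad K(\tau)=\tfrac12\log(1+\tau^2)\quad\text{(Model II)}.$$
On bounded subsets of $(0,\infty)$, the derivative $d\log K/d\log\tau$ lies between two positive constants. We use this without further mention to pass between ratios of values of $K$ and ratios of its arguments.

Define $c=c_n>0$ by $nK(c)=L$. By (5), $c$ is bounded and $2L\le nc^2=O(L)$. Put
$$\psi_n(\tau)=\tau^2\Big(1-\frac{K(\tau)}{K(c)}\Big)_+ .\tag{6}$$
This will turn out to be the best possible risk function.

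#### 2.2.1 Hodges Estimates Based on $j$ Observations

For a sample of size $j\ge2$, let $\hat\tau_j=\bar X_j/s_j$. Here $s_j=1$ in Model I, and $s_j^2=j^{-1}\sum(X_i-\bar X_j)^2$ in Model II. Given $\ell>0$, define $d_j>0$ and $S_j$ by
$$jK(d_j)=\ell,\qquad S_j=\bar X_j\,I\{|\hat\tau_j|>d_j\}.$$

**Lemma 2.1** *In both models,*
$$jR(0,S_j)\le(1+\ell)e^{-\ell+\ell/j},\tag{7}$$
$$R(\tau,S_j)\le1/j+\tau^2P(|\hat\tau_j|\le d_j),\tag{8}$$
$$P(|\hat\tau_j|\le d)\le\exp\Big(-\frac{j(|\tau|-d)^2}{2(1+d^2)}\Big)\qquad\text{for }0\le d\le|\tau|.\tag{9}$$

*Proof* Take $\sigma=1$ and $\tau\ge0$. For nondecreasing $f\ge0$,
$$E[\chi_1^2f(\chi^2_1)]=Ef(\chi_3^2)\le Ef(\chi^2_4).$$
In Model I, this bounds $jR(0,S_j)$ by $P(\chi_4^2>2\ell)=(1+\ell)e^{-\ell}$.

In Model II, put $\alpha=(j-1)/2$ and $x=e^{-2\ell/j}$, and condition on $js_j^2\sim\chi^2_{j-1}$. The bound becomes
$$P\big({\rm Beta}(\alpha,2)<x\big)=x^\alpha\big(1+\alpha(1-x)\big)\le(1+\ell)e^{-\ell+\ell/j}.$$
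This proves (7). Inequality (8) follows by splitting the risk according to whether $|\hat\tau_j|>d_j$.

For (9), note that $|\hat\tau_j|\le d$ implies $ds_j-(\bar X_j-\tau)\ge\tau$. The left side has mean at most $d$. As a function of the $j$ standard normal errors, it has Lipschitz constant at most $\sqrt{(1+d^2)/j}$. The Gaussian concentration inequality gives (9). $\square$

#### 2.2.2 A Two-Stage Hodges Estimate

From here through Sect. 2.3, let $\ell=L+\sqrt L$. Put
$$m=\lceil n/\sqrt L\,\rceil,\qquad n'=n-m,\qquad\eta=L^{-1/8}.$$
Take $m$ observations and compute
$$J=\max\Big\{n',\ \Big\lceil\frac{\ell}{K((1-\eta)\hat\tau_m)}\Big\rceil\Big\}.$$
With probability $1-n'/J$, stop and report zero. With probability $n'/J$, take $J$ new observations and report $S_J$ computed from them alone.

**Theorem 2.2** *Assume (5), in either model.*

*(a) Every feasible procedure has $R(\tau)\ge\psi_n(\tau)-O(1/n)$, uniformly in the parameter and the procedure.*

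*(b) The two-stage procedure is feasible for large $n$, and it has $R(\tau)\le\psi_n(\tau)+o(c^2)$ uniformly.*

*(c) For each $\kappa>0$, the two-stage procedure has $\limsup_n\sup_{|\tau|\ge(1+\kappa)c}nR(\tau)\le1$.*

*Proof* For (a), there is nothing to prove if $|\tau|\ge c$ or $n\tau^2\le1+c^2$. Otherwise, apply (4) to the pair $P_0,P_1$ above, with $r=\sigma^2(1+c^2)\epsilon/n$. Then $\log(\theta^2/r)\ge L$, so
$$R(\tau)\ge\tau^2\Big(1-\frac{nK(\tau)+\log9}L\Big)\ge\psi_n(\tau)-\frac{c^2\log9}L .$$
Since $c^2/L=O(1/n)$, this proves (a).

Now consider the two-stage procedure. Given the first stage, the expected number of further observations is exactly $n'$. Hence $EN=n$. Since $J\ge n'\sim n$ and $\ell/n'$ is bounded, (7) gives
$$nR(0)=O\big(Le^{-L-\sqrt L}\big)=o(\epsilon).$$
So the procedure is feasible for large $n$.

Imagine that the second sample is always drawn, and let $\hat\tau'$ be its standardized mean. By (8),
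$$R(\tau)\le\frac1{n'}+\tau^2E\Big(1-\frac{n'}J\Big)+\tau^2P(|\hat\tau'|\le d_J).\tag{10}$$

For (c), put $d=(1+\kappa/2)c$. For large $n$ we have $n'K((1-\eta)d)\ge\ell$. Therefore $d_J\le d$ always, and $J=n'$ whenever $|\hat\tau_m|>d$. Apply (9) to both stages, noting that $J\ge m$. For some $\kappa'>0$ and all $|\tau|\ge(1+\kappa)c$, we get
$$nR(\tau)\le n/n'+2n\tau^2e^{-\kappa'm\tau^2}.$$
Let $y=m\tau^2$. Then $y\ge2\sqrt L$ and $2n\tau^2\le2\sqrt L\,y\le y^2$. So the last term tends to zero uniformly, which proves (c).

For (b), fix a small $\kappa>0$. The range $|\tau|\ge2c$ is covered by (c), because $1/n=o(c^2)$. For $|\tau|\le\kappa c$, (10) gives $R(\tau)\le2\kappa^2c^2+o(c^2)$.

In the remaining range $\kappa c\le|\tau|\le2c$, the value $\tau$ is bounded and $m\tau^2\ge2\kappa^2\sqrt L$. Hence $\hat\tau_m/\tau=1+O_P(L^{-1/4})$ uniformly. The event $|\hat\tau_m/\tau-1|\le\eta/2$ therefore has probability tending to one. On this event,
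$$\frac{n'}J=\min\Big\{1,\frac{K(\tau)}{K(c)}\Big\}+o(1),\qquad d_J\le(1-\eta)|\hat\tau_m|\le(1-\eta/2)|\tau| .$$
Since $n'\eta^2\tau^2\to\infty$, (9) shows that the last probability in (10) tends to zero. Thus $R(\tau)\le\psi_n(\tau)+o(c^2)$ uniformly in this range. Letting $\kappa\to0$ completes the proof. $\square$

**Remark** In Model I, $\psi_n(\theta)=\theta^2(1-\theta^2/c^2)_+$. A Hodges estimate with threshold $c$ has its peak, of about $c^2$, just below $\theta=c$. *The two-stage estimate has its peak, of about $c^2/4$, near $c/\sqrt2$, and it keeps the efficiency of the sample mean for $|\theta|\ge(1+\kappa)c$.*

### 2.3 Sample Sizes That Do Not Depend on the Data

We now separate the effect of randomizing the sample size from the effect of adapting it.

**Lemma 2.2** *Assume (5), in either model. Consider feasible procedures in which $N$ is determined by the randomization alone. Fix $0<\kappa<1$, and let $\tau=\tau_n>0$ with $\tau/c$ bounded away from zero and infinity. Then*
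$$R(\tau)\ge(1-\kappa)^2\tau^2\Big[P\big(NK(\tau)\le(1-\kappa)L\big)-o(1)\Big].$$

*Proof* Use the pair $P_0,P_1$ of Sect. 2.2, and rescale so that $\sigma=1$. By a change of measure and (2),
$$P_1(|\delta|>\kappa\tau,\ \Lambda_N\le L)\le e^LP_0(|\delta|>\kappa\tau)\le\frac{1+\tau^2}{\kappa^2n\tau^2}\to0 .$$

Under $P_1$, the variance of one log likelihood ratio is $\tau^2$ in Model I and $(\tau^2+\tau^4/2)/(1+\tau^2)^2$ in Model II. In both cases it is at most $2K(\tau)$. Given $N=j$ with $jK(\tau)\le(1-\kappa)L$, Chebyshev's inequality therefore bounds the probability that $\Lambda_N>L$ by $2/(\kappa^2L)$.

It follows that $P_1(|\delta|\le\kappa\tau)\ge P(NK(\tau)\le(1-\kappa)L)-o(1)$. When $|\delta|\le\kappa\tau$, the loss is at least $(1-\kappa)^2\tau^2$. $\square$

**Theorem 2.3** *Assume (5).*

*(a) In either model $V^{\rm fix}\sim nc^2$, and $S_n$ attains this value asymptotically.*

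*(b) In Model I, and in Model II if $L=o(n)$, we have $V^{\rm ind}\sim L$. For any sequence of procedures in this class with $\sup nR\sim L$, the ratio $N/n$ converges in law to the uniform distribution on $(0,2)$.*

Part (a) in Model I is the result of Bickel (1983).

*Proof* Fix $0<\kappa<1$. Combining (8), (9) and $xe^{-x}\le\frac12$ gives
$$R(\tau,S_j)\le\tau^2I\{(1-\kappa)|\tau|<d_j\}+\frac1j\Big(1+\frac{1+d_j^2}{\kappa^2}\Big).\tag{11}$$

For (a), the estimate $S_n$ is feasible for large $n$ by (7), and $d_n\sim c$. So (11) gives the upper bound on letting $\kappa\to0$. For the lower bound, apply Lemma 2.2 with $K(\tau)=(1-\kappa)K(c)$, and again let $\kappa\to0$.

For the upper bound in (b), let $j_0=\lceil\kappa n\rceil$. Draw $N$ uniformly from $\{j_0,\ldots,2n-j_0\}$ and report $S_N$. This is feasible for large $n$ by (7). The second term of (11) is $O(1/n)$.

The first term of (11) vanishes unless $(1-\kappa)|\tau|<d_{j_0}$. In that range $K((1-\kappa)\tau)\sim(1-\kappa)^2\tau^2/2$ uniformly; in Model II this holds because $d_{j_0}\to0$. So the expectation of the first term is
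$$\tau^2P\Big(N<\frac\ell{K((1-\kappa)\tau)}\Big)\le\frac{\tau^2\ell}{K((1-\kappa)\tau)\,(2n-2j_0+1)}\le\frac{(1+o(1))L}{(1-\kappa)^3n}.$$
Letting $\kappa\to0$ gives $\limsup V^{\rm ind}/L\le1$.

Conversely, suppose that $\sup nR\le(v+o(1))L$ along a subsequence, with $v>0$. Since $EN\le n$, a further subsequence of $N/n$ has a limiting CDF $F$ with mean at most one. For $t>0$, choose $\tau$ so that $tnK(\tau)=(1-\kappa)L$. Then $n\tau^2\sim2(1-\kappa)L/t$. Lemma 2.2, followed by $\kappa\to0$, gives $F(t)\le vt/2$ at continuity points of $F$. Hence
$$1\ge\int_0^\infty(1-F(t))\,dt\ge\int_0^\infty(1-vt/2)_+\,dt=1/v.$$
So $v\ge1$, and $v=1$ forces $F(t)=\min(1,t/2)$. $\square$

Theorem 2.2 gives $V^{\rm seq}\sim n\max\psi_n$. Combining this with Theorem 2.3, we obtain the following.

**Corollary 2.3** *Under (5), the leading terms are as in the table.*

| | Model I, or Model II with $L=o(n)$ | Model II with $L/n\to\beta\in(0,\infty)$ |
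|---|---|---|
| $V^{\rm fix}$ | $2L$ | $n(e^{2\beta}-1)$ |
| $V^{\rm ind}$ | $L$ | not treated |
| $V^{\rm seq}$ | $L/2$ | $n\max_{x\ge0}x\big(1-\frac{\log(1+x)}{2\beta}\big)$ |

**Remark** With unknown variance and a fixed sample, the optimal threshold for $|\bar X|/s$ is asymptotic to $(\epsilon^{-2/n}-1)^{1/2}$. In the last column, the ratio of the first entry to the third exceeds four, by strict concavity of the logarithm. As $\beta\to\infty$, this ratio is asymptotic to $2e\beta$.

**Remark** Occasional long runs cannot be avoided. A procedure with $N\le Mn$ always, for a fixed $M\ge1$, is an estimate based on $\lceil Mn\rceil$ observations. By Theorem 2.3(a), its normalized peak in Model I is at least $(2/M-o(1))L$. So the full gain requires $M\ge4$.

### 2.4 Optimal Sequential Thresholding

We return to Model I and show that Corollary 2.1 is sharp up to a bounded term when $L=O(n)$. For this accuracy we use a first stage of only about $2\pi n/L$ observations. So small a sample cannot estimate $\theta$ with vanishing relative error near the peak, and the argument of Sect. 2.2 no longer applies.

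Measure the mean in units that place the peak at $u=1$, and let $p(u)$ be the probability of continuing. The risk bound calls for $p(u)\ge1-1/(2u^2)$. Near the peak, the sample size bound calls for $p(u)\le u^2/2$. These two curves are tangent at $u=1$. *The power function of an ordinary two-sided test, suitably tuned, passes between them.*

#### 2.4.1 The Interim Test

**Lemma 2.3** *There are constants $\lambda,z>0$ and $0<\rho\le\frac14$ such that the functions*
$$p(u)=P(|\lambda u+Z|>z),\qquad w(u)=\frac{2\big(1+\rho(u-1)^2\big)}{u^2}$$
*have the following properties:*

*(i) $u^2(1-p(u))\le\frac12$ for all $u$;*

*(ii) $p(u)\le\frac18$ for $|u|\le\frac12$;*

*(iii) $p(u)w(u)\le1$ for $u\ge\frac12$.*

*Proof* For $2.5\le\lambda\le2.51$, define the continuous function $z=z(\lambda)$ by $p(1)=\frac12$, that is,
$$\Phi(z-\lambda)-\tfrac12=\Phi(-z-\lambda).$$
Then $z>\lambda$. The right side is below $\Phi(-5)<3\cdot10^{-7}$, so $z-\lambda<10^{-6}$.

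We have $p'(1)=\lambda[\phi(z-\lambda)-\phi(z+\lambda)]$, and the bracket lies in $(0.3989,0.3990)$. So $p'(1)<1$ at $\lambda=2.5$ and $p'(1)>1$ at $\lambda=2.51$. Fix a value of $\lambda$ for which
$$p(1)=\tfrac12,\qquad p'(1)=1.\tag{12}$$

The function $1-p$ is log-concave, being a convolution of log-concave functions. Thus $2\log u+\log(1-p(u))$ is concave on $(0,\infty)$. By (12), its derivative vanishes at $u=1$. This proves (i).

Part (ii) holds because $p$ increases in $|u|$ and $p(\frac12)\le\Phi(-1.25)+\Phi(-3.75)<0.11$.

For (iii), put $D(u)=u^2/2-p(u)$. Then $D'(u)=u(1-G(u))$, where
$$G(u)=\frac{p'(u)}u=2\lambda\phi(z)\,e^{-\lambda^2u^2/2}\,\frac{\sinh(\lambda zu)}u .$$
The product formula $\sinh y/y=\prod_{i\ge1}(1+y^2/(i\pi)^2)$ shows that $\log G$ is a strictly concave function of $u^2$. Moreover, $G(1)=1$ and
$$G'(1)=\lambda z\coth(\lambda z)-\lambda^2-1<-0.99 .$$
Hence $\{u>0:G(u)>1\}$ is an interval with right endpoint $1$.

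It follows that on $[\frac12,1]$ the function $D$ either decreases, or first increases and then decreases. It increases on $[1,\infty)$. Since $D(\frac12)>0$ and $D(1)=0$, it is positive on $[\frac12,\infty)\setminus\{1\}$.

Finally, $D'(1)=0$, $D''(1)=-G'(1)>0$, and $D(u)/u^2\to\frac12$ as $u\to\infty$. So $D(u)\ge\rho(u-1)^2$ on $[\frac12,\infty)$ for some $\rho\in(0,\frac14]$. Therefore
$$p(u)\big(1+\rho(u-1)^2\big)\le p(u)+D(u)=u^2/2 .\qquad\square$$

#### 2.4.2 The Procedure and Its Risk

Fix an integer $k\ge1$ and a number $b\ge1$. Put $h=b/k$ and $u=\theta/\sqrt h$.

*First stage.* Take $m=\lceil\lambda^2/h\rceil$ observations. Let $Y$ be $\lambda\bar X_m/\sqrt h$ plus an independent centered normal variable of variance $1-\lambda^2/(mh)$. The added variable only corrects for rounding, and it makes $Y\sim N(\lambda u,1)$. If $|Y|\le z$, stop and report zero.

*Second stage.* Otherwise take new observations, and let $W(jh)$ be $\sqrt h$ times the sum of the first $j$ of them. Then $W$ is a Brownian motion with drift $u$, observed on a grid of span $h$ that contains $b$ and $8b$. Put
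$$\Gamma(t)=\sup_{v\in\mathbb R}\Big\{v|W(t)|-\frac{v^2t}2-\rho b(v-1)^2\Big\}=\frac{(|W(t)|+2\rho b)^2}{2(t+2\rho b)}-\rho b.\tag{13}$$
Let $A$ be the event that $\Gamma(t)\ge b$ at some grid point $t\in[b,8b]$. On $A$, stop at the first such point $T$ and report the mean of the new observations, $\sqrt h\,W(T)/T$. Off $A$, stop at $T=8b$ and report zero.

The boundary is a normal mixture boundary in the sense of Robbins (1970), with the mixture centered at the point of tangency.

**Proposition 2.1** *There are absolute constants $b_0$ and $C_0$ such that, for all $k\ge1$ and $b\ge b_0$, this procedure satisfies*
$$kR(0)\le C_0be^{-b},\qquad k\sup_\theta R(\theta)\le\frac b2+14,\qquad\sup_\theta E_\theta N\le k+C_0\Big(1+\frac kb\Big).$$

*Proof* By symmetry, take $u\ge0$. Regard $W$ as defined for all $t\ge0$ and independent of $Y$. With $\hat u=\delta/\sqrt h$, we have $kR(\theta)=b\,E(\hat u-u)^2$.

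Let $\xi=\sup_{t\ge b}|W(t)/t-u|$. Time inversion and the reflection principle give
$$P(\xi>y)\le2e^{-by^2/2},\qquad E\xi^2\le4/b.\tag{14}$$

*Risk at zero.* Integrate $\exp(\pm vW(t)-v^2t/2)$ over $v\sim N(1,1/(2\rho b))$. When $u=0$, this gives two positive martingales of mean one,
$$M_\pm(t)=\Big(1+\frac t{2\rho b}\Big)^{-1/2}\exp\Big(\frac{(\pm W(t)+2\rho b)^2}{2(t+2\rho b)}-\rho b\Big).$$
On $A$, one of them reaches $(1+4/\rho)^{-1/2}e^b$. The maximal inequality gives $P_0(A)\le2(1+4/\rho)^{1/2}e^{-b}$. By (14),
$$E_0\hat u^2\le4P_0(A)+E[\xi^2;\,\xi>2]=O(e^{-b}).$$

*Maximum risk.* We have
$$E(\hat u-u)^2\le u^2(1-p(u))+u^2p(u)P(A^c)+4/b.\tag{15}$$
If $u\le\frac23$, the first two terms total at most $u^2<\frac12$.

Suppose $u>\frac23$. Taking $v=\frac12$ and $t=8b$ in (13) shows that, off $A$,
$$W(8b)<(4+\rho/2)b<0.6\cdot8b.$$
Since $u-0.6\ge u/10$, we get $u^2P(A^c)\le u^2e^{-bu^2/25}\le10/b$. By Lemma 2.3(i), the right side of (15) is at most $\frac12+14/b$.

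*Expected sample size.* Since $hE_\theta N\le\lambda^2+h+p(u)ET$, it suffices to prove
$$p(u)\,ET\le b+h+O(1)\quad\text{uniformly in }u.\tag{16}$$
For $u\le\frac12$, this follows from $T\le8b$ and Lemma 2.3(ii).

For $u>\frac12$, put $w=w(u)$ and $Q(t)=2W(t)/u-t$. This process has drift $1$ and variance at most $16$ per unit time. Taking $v=u$ in (13) shows that $Q(t)\ge bw$ implies $\Gamma(t)\ge b$. So $T$ is at most the first grid point $t\ge b$ at which $Q(t)\ge bw$.

We use the inequality of Lorden (1970): a random walk with iid steps $\Delta$ of positive mean has expected excess at most $E(\Delta_+^2)/E\Delta$ when it first passes any nonnegative level. For the steps of $Q$, this bound is at most $16+h$.

Write $Q(b)=b+\zeta$, where $\zeta$ is centered normal with variance at most $16b$. Apply Wald's identity from time $b$ onward, and then use the symmetry of $\zeta$. This gives
$$
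\begin{aligned}
ET&\le b+E(bw-b-\zeta)_++16+h\\
&=b\max(1,w)+E\big(\zeta-b|w-1|\big)_++16+h.
\end{aligned}\tag{17}
$$
Fix $\kappa\in(0,\frac14)$ such that $p(3)(1+2\kappa)\le1$. There are two cases.

If $|w-1|\ge\kappa$, the inequality $(x-a)_+\le x^2/(4a)$ bounds the second term of (17) by $4/\kappa$. Also $p(u)\max(1,w)\le1$ by Lemma 2.3(iii). So (16) holds.

If $|w-1|<\kappa$, then $u<3$, because $w\le\frac29+\frac12<\frac34$ for $u\ge3$. For $b\ge b_0=16/\kappa^2$, (17) then gives
$$p(u)ET\le p(3)\big[(1+\kappa)b+4\sqrt b\,\big]+16+h\le b+16+h.$$
So (16) holds in this case too. $\square$

#### 2.4.3 The Restricted Minimax Risk

**Theorem 2.4** *In Model I, there is an absolute constant $C$ such that, for every $n\ge1$ and $0<\epsilon\le1/e$,*
$$-\log9\ \le\ V^{\rm seq}-\frac12\log\frac1\epsilon-\frac12\log\log\frac1\epsilon\ \le\ C\Big(1+\frac{\log(1/\epsilon)}n\Big).$$

*Proof* The lower bound is Corollary 2.1.

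For the upper bound, choose $C_1\ge\max(b_0,4C_0)$ such that $2C_0(2+C_1)e^{-C_1}\le1$. Put $b=L+\log L+C_1$. Since $b\le(2+C_1)L$, we have $2C_0be^{-b}\le\epsilon$.

Suppose first that $n\ge4(C_0+1)$, and take $k=\lfloor n-C_0-C_0n/b\rfloor$. Then $n/2\le k\le n$, and Proposition 2.1 shows that the procedure is feasible. It also gives
$$n\sup_\theta R(\theta)\le\Big(1+\frac{2(C_0+1)}n+\frac{2C_0}b\Big)\Big(\frac b2+14\Big)=\frac{L+\log L}2+O\Big(1+\frac Ln\Big).$$

For the finitely many smaller $n$, use $\bar X_nI\{n\bar X_n^2>2\ell\}$ with $\ell=2L+2$. As in Lemma 2.1, $nR(0)\le(1+\ell)e^{-\ell}\le\epsilon$. This estimate differs from $\bar X_n$ by at most $\sqrt{2\ell/n}$, so $nR\le2+4\ell$. For these $n$, that bound is $O(L/n)$. $\square$

**Example 2.1** Let $\epsilon=nR(0,T_n)$, the normalized risk at zero of Hodges' estimate (1). Then $\epsilon\sim\sqrt{2/\pi}\,n^{1/4}e^{-\sqrt n/2}$ (DasGupta and Johnstone 2014, Corollary 1.2.2), so $L=\frac12\sqrt n-\frac14\log n+O(1)$. Theorems 2.3 and 2.4 give
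$$V^{\rm fix}\sim\sqrt n,\qquad V^{\rm seq}=\frac{\sqrt n}4+\frac{\log n}8+O(1).$$

Both $\lambda$ and $z$ are close to $\sqrt{2\pi}$. The procedure of Theorem 2.4 therefore takes about $4\pi\sqrt n$ observations first. It stops and reports zero if their mean, corrected for rounding, is below about $n^{-1/4}/\sqrt2$ in absolute value. It never takes more than $9n$ observations. *It does at least as well as Hodges' estimate at zero, uses no more observations on average at any $\theta$, and has asymptotically one quarter of the maximum risk.*
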